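# Biased data can beat direct data: minimax density estimation under a rough link

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density $f$ with distribution function $F$ is estimated from a sample with distribution function $H\circ F$, where the link $H$ is known. We determine the minimax integrated squared risk over $\beta$-Hölder densities bounded away from zero when the derivative of $H$ has exact Hölder regularity $\gamma\in(0,1)$ at every location and scale. For $\beta>\gamma/(1-\gamma)$ the risk is of order $n^{-2\beta/(2\gamma(\beta+1)+1)}$. This is faster than the rate for direct observations, and faster than $1/n$ for large $\beta$. When $\gamma<1/2$, the same link makes estimation slower for some $\beta<\gamma$, and the minimax exponent jumps at $\beta=\gamma$. One data-driven estimator attains the rates for $\beta\neq\gamma$, except for a logarithmic loss in the slow zone, which is shown to be unavoidable.

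**Keywords.** Adaptive density estimation. Biased data. Minimax rates. Nowhere differentiable functions.

## 1. Introduction

When a sample is distorted by a known mechanism, one expects the constants in the risk to change and the rate of convergence to stay the same. This is what happens for selection bias with a known weight (Efromovich, 2004). We show that a nonlinear distortion can change the rate in both directions.

We work in the model of Comte and Rebafka (2016). The observations $Z_1,\dots,Z_n$ are independent, with density $g$ and cumulative distribution function (cdf)

$$G=H\circ F. \tag{1}$$

The link $H$ is known, and the density $f$ of $F$ is to be estimated. Comte and Rebafka assume that $\dot H$ is bounded above and below and that $\ddot H$ is bounded. They obtain the usual rate $n^{-2\beta/(2\beta+1)}$ adaptively, and they point out that their plug-in estimators are optimal when $f$ and $g$ are equally regular. This raises a question: what is the best possible rate when the link makes $g$ much less regular than $f$?

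We answer it for links whose derivative oscillates by an amount of order $|J|^\gamma$ on every interval $J$, where $0<\gamma<1$. The minimax integrated squared risk has the following order.

| Regularity of $f$ | Minimax risk | Compared with direct data |
|---|---|---|
| $\beta<\gamma$ and $\beta\le\frac{\gamma}{2-2\gamma}$ | $n^{-2\beta/(2\beta+1)}$ | same |
| $\frac{\gamma}{2-2\gamma}<\beta<\gamma$ | $n^{-\gamma}$ | slower |
| $\gamma<\beta\le\frac{\gamma}{1-\gamma}$ | $n^{-2\beta/(2\beta+1)}$ | same |
| $\beta>\frac{\gamma}{1-\gamma}$ | $n^{-2\beta/(2\gamma(\beta+1)+1)}$ | faster |

For $\gamma=1/4$ and $\beta=2$, for instance, the risk is of order $n^{-8/5}$, against $n^{-4/5}$ for an undistorted sample.

The gain comes from the formula $g=(\dot H\circ F)f$. The oscillations of $\dot H$ print a known pattern on $g$, and the position of this pattern reveals $F$. A bump of width $h$ and height $h^\beta$ in $f$ moves $F$ by $h^{\beta+1}$. It therefore changes $\dot H\circ F$ by $h^{\gamma(\beta+1)}$, which may far exceed the height of the bump.

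Two difficulties must be overcome to exploit this. First, a change in $f$ might cancel the displacement of the pattern. This does occur for $\beta<\gamma$, and a stability inequality excludes it for $\beta>\gamma$. Second, short pieces of the pattern may look alike, so they have to be identified successively, from coarse to fine scales.

Model (1) is also studied by Comte and Rebafka (2012) and Navarro et al. (2012), with random minima and maxima as the leading examples. In parametric pile-up models the distortion can improve the information bound by a constant factor (Rebafka et al., 2011). It is classical that irregularity speeds up the estimation of a finite-dimensional location parameter. See Ibragimov and Has'minskii (1981) and Dachian et al. (2018) for cusps, Castillo and Cator (2011) and Arias-Castro and Zheng (2020) for irregular templates, and McKeague and Sen (2010) for fractal trajectories. Our fast zone is a nonparametric counterpart of that effect.

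Two other lines of work are related. Ray and Schmidt-Hieber (2016) treat inverse problems in white noise whose link has isolated irregular points. Also, $F^{-1}$ is the monotone map transporting $H$ to $G$, and Hütter and Rigollet (2021) estimate smooth transport maps without smoothness of the source density. Their rates are worst-case over the source, and their lower bound uses a uniform source. To our knowledge, the fast zone, the slow zone and the jump between the second and third rows of the table are new.

The assumptions are given in Section 2 and the estimators in Section 3. Section 4 states the results, Section 5 gives examples of rough links, and Section 6 contains the proofs.

## 2. Model and assumptions

**2.1. Notations.** Derivatives are written $\dot u$ and $\ddot u$. For an interval $I$ of length $|I|$, set

$$\|u\|_{\infty,I}=\sup_I|u|,\qquad \operatorname{osc}_I u=\sup_I u-\inf_I u,\qquad [u]_{\gamma,I}=\sup_{x\ne y\in I}\frac{|u(x)-u(y)|}{|x-y|^\gamma}.$$

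The index $I$ is dropped for the unit interval, and $\|\cdot\|_2$ is the norm of $\mathbb L^2([0,1])$. The empirical cdf is $\hat G_n$, and $\nu_n(u)=n^{-1}\sum_i u(Z_i)-\mathbb E[u(Z_1)]$.

**2.2. Model and assumptions.** The link is a $C^1$ increasing bijection of $[0,1]$. Write $q=\dot H$ and fix $\gamma\in(0,1)$. We call $H$ *$\gamma$-rough* if there are positive constants $a,d,b,b_0$ such that the following hold.

**(H1)** $a\le q\le d$ and $[q]_\gamma\le b$.

**(H2)** $\operatorname{osc}_J q\ge b_0|J|^\gamma$ for every interval $J\subset[0,1]$.

Both conditions are assumed throughout. We extend $q$ to an even $2$-periodic function. Then (H1) holds on $\mathbb R$, and (H2) holds with constant $2^{-\gamma}b_0$ for all intervals of length at most $1$.

With $w=1/(q\circ H^{-1})$, we have $f=(w\circ G)\,g$, $w\le 1/a$ and $[w]_\gamma\le b/a^{2+\gamma}$. For any $C^1$ function $P$, put

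$$g_P=(q\circ P)\,\dot P,$$

so that $g=g_F$.

Fix $B>1$. For $\beta,L>0$ and $\ell=\lceil\beta\rceil-1$, let $\Sigma(\beta,L)$ be the set of densities on $\mathbb R$ whose restriction to $[0,1]$ satisfies

$$1/B\le f\le B,\qquad [f^{(\ell)}]_{\beta-\ell}\le L.$$

Nothing is required outside $[0,1]$. The minimax risk is

$$R_n(\beta,L)=\inf_{\hat f}\sup_{f\in\Sigma(\beta,L)}\mathbb E\|\hat f-f\|_2^2 .$$

We also fix an integer $k\ge1$, the largest regularity to which we adapt, and we write

$$s=\min\{\beta,\gamma(\beta+1)\}.$$

Positive constants $c,C,c_1,C_1,\dots$ depend only on $H$, $B$ and $k$. Primed constants, the relation $\asymp$ and the meaning of "$n$ large" may also depend on $\beta$, $L$ and the tuning constant $\kappa$ below. None of them depends on $f$.

## 3. Adaptive density estimators

**3.1. Estimation strategies.** Bandwidths are dyadic numbers $h=2^{-j}$. We denote by $\mathcal I_h$ the partition of $[0,1)$ into cells $I=[x_I,x_I+h)$. Set

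$$\tau_h=(nh)^{-1/(2\gamma)},\qquad \sigma_h=\min\{(nh)^{-1/2},\ \tau_h/h\}.$$

We use the collection $\mathcal H=\mathcal H_1\cup\mathcal H_2$, where

$$\mathcal H_1=\Big\{h:\ \tfrac1n\le h\le n^{-\frac1{2\gamma+1}}\Big\},\qquad \mathcal H_2=\Big\{h:\ \big(\tfrac{\log^2n}{n}\big)^{\frac1{2\gamma+1}}\le h\le(\log n)^{-\frac1\gamma}\Big\}.$$

For $h\in\mathcal H_1$ we follow the plug-in strategy of Comte and Rebafka (2016). With $\hat g_h$ the histogram estimator of $g$ on $\mathcal I_h$, define

$$\hat f_h=\min\{2B,\ (w\circ\hat G_n)\,\hat g_h\}. \tag{2}$$

For $h\in\mathcal H_2$ we fit $F$ directly. Let $\lambda$ be the constant of Proposition 4.1 below, which is given explicitly by (8). Call a $C^1$ function $P$ *admissible on $I$* if

$$1/(2B)\le\dot P\le2B\ \text{ on } I\qquad\text{and}\qquad[\dot P]_{\gamma,I}\le\lambda .$$

For $I\in\mathcal I_h$, let $\mathcal P_I$ be the set of admissible polynomials of the form

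$$P(x)=\tau_h m_0+h\sigma_h\sum_{j=1}^k m_j\Big(\frac{x-x_I}{h}\Big)^j,\qquad m\in\mathbb Z^{k+1}. \tag{3}$$

Consider the least squares contrast

$$\Gamma_I(P)=\int_I g_P^2-\frac2n\sum_{i:\,Z_i\in I}g_P(Z_i).$$

Estimators $\hat F_h$ are built recursively, for decreasing $h\in\mathcal H_2$. For the largest $h$, start from $\hat F_{2h}=H^{-1}\circ\hat G_n$. Given $\hat F_{2h}$, let $\hat F_h$ be equal on each $I\in\mathcal I_h$ to

$$\hat P_I\in\arg\min\big\{\Gamma_I(P):\ P\in\mathcal P_I,\ \|P-\hat F_{2h}\|_{\infty,I}\le\lambda h/2\big\}. \tag{4}$$

The set of candidates is finite. Ties are broken in a fixed order, and $\hat P_I=0$ if there is no candidate. The estimator $\hat f_h$ is the derivative of $\hat F_h$ on each cell. In all cases $0\le\hat f_h\le2B$.

**3.2. Bandwidth selection.** For a constant $\kappa>0$, define

$$V(h)=\kappa\sigma_h+\kappa\Big(\frac{\log n}{n}\Big)^{\gamma/2}\mathbb 1\{h\in\mathcal H_1\}.$$

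This function is decreasing on $\mathcal H$. The rule of Lepskii (1991),

$$\hat h=\max\big\{h\in\mathcal H:\ \|\hat f_h-\hat f_{h'}\|_2\le2V(h')\ \text{ for all }h'\in\mathcal H,\ h'\le h\big\},$$

selects both the bandwidth and the strategy. The estimator $\hat f_{\hat h}$ uses neither $\beta$ nor $L$.

## 4. Theoretical results

**4.1. A stability inequality.** Our first result says that a regular change in the density cannot hide a displacement of the pattern.

**Proposition 4.1.** *There is $\lambda>0$, depending only on $H$ and $B$, with the following property. If $P_1,P_2$ are admissible on an interval $I\subset[0,1]$ and $\|P_1-P_2\|_{\infty,I}\le\lambda|I|$, then $\Delta=P_1-P_2$ satisfies*

$$c\int_I\big(|\Delta|^{2\gamma}+\dot\Delta^2\big)\le\int_I(g_{P_1}-g_{P_2})^2\le C\int_I\big(|\Delta|^{2\gamma}+\dot\Delta^2\big).$$

For direct observations only the term $\dot\Delta^2$ would be present. The term $|\Delta|^{2\gamma}$ is the information added by the link.

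**4.2. Risk of the adaptive estimator.** We first control all bandwidths for which the bias is dominated.

**Proposition 4.2.** *There is $\kappa_0$, depending only on $H$, $B$ and $k$, such that the following holds for $\kappa\ge\kappa_0$, $0<\beta\le k$, $L>0$ and $n$ large. For every $f\in\Sigma(\beta,L)$, with probability at least $1-n^{-1/\gamma}$, we have $\|\hat f_h-f\|_2\le V(h)$ for all $h\in\mathcal H$ such that*

$$Lh^\beta\le\sigma_h. \tag{5}$$

**Theorem 4.1.** *Let $\kappa\ge\kappa_0$ and $L>0$. For $n$ large,*

$$\sup_{f\in\Sigma(\beta,L)}\mathbb E\|\hat f_{\hat h}-f\|_2^2\le C'\begin{cases}n^{-2\beta/(2\beta+1)}+(\log n/n)^\gamma,&0<\beta\le\gamma,\\[2pt] n^{-2\beta/(2s+1)},&\gamma<\beta\le k.\end{cases}$$

**4.3. Minimax rates.** The following theorem is the main result.

**Theorem 4.2.** *Let $H$ be $\gamma$-rough and $L>0$.*

*(i) If $\beta>\gamma$, then*
$$R_n(\beta,L)\asymp\min\big\{n^{-2\beta/(2\beta+1)},\ n^{-2\beta/(2\gamma(\beta+1)+1)}\big\}=n^{-2\beta/(2s+1)}.$$

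*(ii) If $\beta<\gamma$, then*
$$R_n(\beta,L)\asymp\max\big\{n^{-2\beta/(2\beta+1)},\ n^{-\gamma}\big\}.$$

*(iii) If $\beta=\gamma$, the formula in (i) holds for $L\le\lambda$, and the formula in (ii) holds for $L\ge L_1$, where $L_1$ depends only on $H$.*

The risk is $o(1/n)$ exactly when $\beta>(2\gamma+1)/(2-2\gamma)$, and the exponent tends to $1/\gamma$ as $\beta\to\infty$.

For $\gamma<1/2$, the exponent jumps from $\gamma$ to $2\gamma/(2\gamma+1)$ as $\beta$ crosses $\gamma$. At that point it depends on the radius $L$, and we do not determine it for $\lambda<L<L_1$. For $\gamma\ge1/2$ the two formulas agree at $\beta=\gamma$, and the proof covers every $L$.

The lower bound in (i) and the upper bound in (ii) use only (H1). Among all links satisfying (H1), rough links therefore give the fastest rate when $\beta>\gamma$ and the slowest when $\beta<\gamma$. The condition $f\ge1/B$ is used in the proofs, and we make no claim for densities that may vanish on $[0,1]$.

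**4.4. The cost of adaptation.** The logarithm in Theorem 4.1 cannot be removed. Let $f_0=\mathbb 1_{[0,1]}$, which belongs to every class $\Sigma(\beta,L)$.

**Theorem 4.3.** *Suppose that estimators $\hat f$ satisfy $\mathbb E_{f_0}\|\hat f-f_0\|_2^2=O(n^{-\gamma-\alpha})$ for some $\alpha>0$. If $\beta<\gamma$ and $L>0$, or if $\beta=\gamma$ and $L\ge L_1$, then*

$$\liminf_{n\to\infty}\Big(\frac n{\log n}\Big)^{\gamma}\sup_{f\in\Sigma(\beta,L)}\mathbb E\|\hat f-f\|_2^2>0.$$

When $\gamma\le1/2$, the hypothesis holds for any estimator that is rate optimal on one class of regularity greater than $\gamma$. When $\gamma>1/2$, the logarithmic term in Theorem 4.1 is negligible.

## 5. Examples

**5.1. An explicit rough link.** Let $q$ be the density proportional to $1+W$, where $W$ is the Takagi–Landsberg function

$$W(u)=\sum_{j\ge0}2^{-j\gamma}\operatorname{dist}(2^ju,\mathbb Z).$$

Condition (H1) follows from $\sum_j2^{-j\gamma}\min(1,2^j|t|)\le C|t|^\gamma$.

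On a dyadic interval of length $2^{-j}$, the terms of index less than $j$ are affine, and those of index greater than $j$ vanish at the endpoints and the midpoint. The value of $W$ at the midpoint thus exceeds the mean of its endpoint values by $2^{-j\gamma}/2$. Every interval $J\subset[0,1]$ contains a dyadic interval of length at least $|J|/4$, so (H2) holds.

**5.2. Random order statistics.** The pile-up model records the smallest of a random number of independent variables with cdf $F$. Rough links arise when the rank is random too. The argument below is borrowed from the Bernoulli factory of Keane and O'Brien (1994).

Put $q_0=q$. Given a positive continuous function $q_j$ on $[0,1]$, choose a Bernstein polynomial $p_j$ of $q_j/2$ such that $q_j/4\le p_j\le3q_j/4$, and set $q_{j+1}=q_j-p_j$. Then $q=\sum_jp_j$, so $q$ is a mixture of the densities

$$N\tbinom{N-1}{K-1}u^{K-1}(1-u)^{N-K},\qquad1\le K\le N.$$

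Hence $H\circ F$ is the cdf of the $K$-th smallest of $N$ independent variables with cdf $F$. The pair $(K,N)$ is unobserved, and its law is known and free of $F$.

For a rough link, necessarily $\mathbb E[N]=\infty$. Otherwise Kullback–Leibler divergences would be at most $\mathbb E[N]$ times those of the direct model, and the usual lower bound would contradict Theorem 4.2. In particular the Poisson pile-up link, which is analytic, is not rough.

## 6. Appendix

**6.1. Proof of Proposition 4.1.** We have $g_{P_1}-g_{P_2}=(q\circ P_2)\dot\Delta+(q\circ P_1-q\circ P_2)\dot P_1$. As soon as $|\dot P_1|\le2B$, condition (H1) gives

$$|g_{P_1}-g_{P_2}|\le d|\dot\Delta|+2Bb|\Delta|^\gamma, \tag{6}$$

$$a|\dot\Delta|\le|g_{P_1}-g_{P_2}|+2Bb|\Delta|^\gamma. \tag{7}$$

The upper bound follows from (6). By (7), it remains to control $\int_I|\Delta|^{2\gamma}$.

Let $\varphi=\log q$, $A=b/a$ and $A_0=b_0/(2^\gamma d)$. Then $[\varphi]_{\gamma,\mathbb R}\le A$, and $\operatorname{osc}_J\varphi\ge A_0|J|^\gamma$ whenever $|J|\le1$. Choose integers $M\ge p\geq 1$ with

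$$A_0p^\gamma\ge A+1,\qquad AM^{\gamma-1}\le\eta:=1/(4p).$$

Then choose $\lambda>0$ such that

$$2BM\lambda\le1,\qquad A(8BM\lambda)^\gamma+4B\lambda(2BM)^\gamma\le\eta/8. \tag{8}$$

We first show that the increments $D_t(u)=\varphi(u+t)-\varphi(u)$ are never nearly constant.

**Lemma 6.1.** *If $0<|t|\le1/M$, then $\operatorname{osc}_JD_t\ge\eta|t|^\gamma$ on every interval $J$ of length $M|t|$.*

*Proof.* Since $D_{-t}(u)=-D_t(u-t)$, we may take $t>0$. Write $J=[u_0,u_0+Mt]$.

Every point of $[u_0,u_0+pt]$ has the form $v+jt$ with $v\in[u_0,u_0+t]$ and $0\le j<p$. By telescoping, $|\varphi(v+jt)-\varphi(v)|\le p\|D_t\|_{\infty,J}$. Therefore

$$A_0(pt)^\gamma\le\operatorname{osc}_{[u_0,u_0+pt]}\varphi\le At^\gamma+2p\|D_t\|_{\infty,J},$$

so that $\|D_t\|_{\infty,J}\ge2\eta t^\gamma$. On the other hand,

$$\Big|\frac1M\sum_{j=0}^{M-1}D_t(u_0+jt)\Big|=\frac{|\varphi(u_0+Mt)-\varphi(u_0)|}{M}\le\eta t^\gamma.$$

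By the intermediate value theorem, this average is a value of $D_t$ on $J$. □

**Lemma 6.2.** *Let $P_1,P_2$ be $C^1$ on a closed interval $I\subset[0,1]$, let $\Delta=P_1-P_2$, and let $\zeta:I\to\mathbb R$. Assume*

$$\tfrac1{2B}\le\dot P_2\le2B,\quad\|\Delta\|_{\infty,I}\le\lambda|I|,\quad\|\dot\Delta\|_{\infty,I}\le4\lambda,\quad[\zeta]_{\gamma,I}\le4B\lambda.$$

*Then $\rho=\varphi\circ P_1-\varphi\circ P_2+\zeta$ satisfies $\int_I\rho^2\ge c\int_I|\Delta|^{2\gamma}$.*

*Proof.* Fix $x\in I$ with $t=\Delta(x)\ne0$. By (8), $|t|\le1/M$ and there is a closed interval $I_x\subset I$ of length $2BM|t|$ containing $x$. On $I_x$ we have $|\Delta-t|\le8BM\lambda|t|$. Setting $\rho_x(y)=D_t(P_2(y))+\zeta(x)$, we deduce from (8) that

$$\|\rho-\rho_x\|_{\infty,I_x}\le\eta|t|^\gamma/8.$$

The interval $P_2(I_x)$ has length at least $M|t|$. By Lemma 6.1, $|\rho_x|\ge\eta|t|^\gamma/2$ at some point of $I_x$. Since $[\rho_x]_{\gamma,I_x}\le2A(2B)^\gamma$, we have $|\rho_x|\ge\eta|t|^\gamma/4$ on a subinterval of $I_x$ of length $c|t|$. There $|\rho|\ge\eta|t|^\gamma/8$. Consequently

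$$|\Delta(x)|^\gamma\le\frac C{|I_x|}\int_{I_x}|\rho|\le C\,\mathcal M(\rho\mathbb 1_I)(x),$$

where $\mathcal M$ is the uncentered Hardy–Littlewood maximal operator. The lemma follows because $\mathcal M$ is bounded on $\mathbb L^2(\mathbb R)$ (Stein, 1970, Chapter I). □

Now let $P_1,P_2$ be as in the proposition. By continuity we may assume that $I$ is closed. The mean value theorem gives a point where $|\dot\Delta|\le2\lambda$, and $\operatorname{osc}_I\dot\Delta\le2\lambda$. Thus $\|\dot\Delta\|_{\infty,I}\le4\lambda$.

The function $\zeta=\log(\dot P_1/\dot P_2)$ satisfies $[\zeta]_{\gamma,I}\le4B\lambda$. Lemma 6.2 therefore applies with $\rho=\log(g_{P_1}/g_{P_2})$. Since $|\rho|\le(2B/a)|g_{P_1}-g_{P_2}|$, the proof is complete. □

**6.2. Proof of Proposition 4.2.** Put $x_n=(3+1/\gamma)\log n$. By (19), outside an event of probability at most $2e^{-x_n}$,

$$\|\hat G_n-G\|_\infty\le\sqrt{x_n/n}. \tag{9}$$

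We use the standard fact that the derivatives of $f$ up to order $\ell$ are bounded by $C'$ on $[0,1]$.

*Step 1: the plug-in estimators.* Let $h\in\mathcal H_1$, so that $\sigma_h=(nh)^{-1/2}\ge h^\gamma$. From (2),

$$\|\hat f_h-f\|_2\le a^{-1}\|\hat g_h-g\|_2+C\|\hat G_n-G\|_\infty^\gamma. \tag{10}$$

The bias and variance of the histogram satisfy

$$\|\mathbb E\hat g_h-g\|_2\le d\max_{I\in\mathcal I_h}\operatorname{osc}_If+Ch^\gamma,\qquad\mathbb E\|\hat g_h-\mathbb E\hat g_h\|_2^2\le\frac1{nh}. \tag{11}$$

If $\beta\le1$ and (5) holds, then $\operatorname{osc}_If\le Lh^\beta\le\sigma_h$. If $\beta>1$, then $\operatorname{osc}_If\le C'h\le h^\gamma\le\sigma_h$ for $n$ large.

The norm $\|\hat g_h-\mathbb E\hat g_h\|_2$ is the supremum of $|\nu_n|$ over a countable dense subset of the unit ball of step functions on $\mathcal I_h$. Apply (21) with $U=h^{-1/2}$ and $v=Bd$. Outside an event of probability at most $e^{-x_n}$, and for $n$ large,

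$$\|\hat g_h-\mathbb E\hat g_h\|_2\le\sigma_h\big(2+\sqrt{2Bdhx_n}+3x_n/\sqrt n\big)\le3\sigma_h.$$

Together with (9)–(11), this proves the required bound on $\mathcal H_1$ for $\kappa_0$ large enough.

We turn to $\mathcal H_2$. From now on, $o(\cdot)$ is uniform in $h\in\mathcal H_2$, $I\in\mathcal I_h$ and $f\in\Sigma(\beta,L)$. By the definition of $\mathcal H_2$,

$$h=o(1),\qquad\log n=o(nh^{2\gamma+1}),\qquad\sigma_h=o(h^\gamma),\qquad\tau_h=o(h). \tag{12}$$

If $\beta\le\gamma$, no $h\in\mathcal H_2$ satisfies (5) for $n$ large. We may thus assume $\beta>\gamma$.

*Step 2: approximation.* Take the Taylor polynomial of $F$ at $x_I$ of degree $\ell+1\le k$, and round its coefficients to obtain a polynomial $P_I^*$ of the form (3). Since $h\sigma_h\le\tau_h$,

$$\|P_I^*-F\|_{\infty,I}\le Lh^{\beta+1}+C\tau_h=o(h),\qquad\|\dot P_I^*-f\|_{\infty,I}\le Lh^\beta+C\sigma_h=o(1). \tag{13}$$

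Moreover $\|\ddot P_I^*\|_{\infty,I}\le C'+C\sigma_h/h=o(h^{\gamma-1})$. Hence $P_I^*\in\mathcal P_I$ for $n$ large.

Using (6), $nh\sigma_h^2\le1$ and $nh\tau_h^{2\gamma}=1$, we get

$$n\int_I(g_{P_I^*}-g)^2\le e_h:=C_1\big\{1+nh(Lh^\beta)^2+nh(Lh^{\beta+1})^{2\gamma}\big\}.$$

As $\beta>\gamma$, we have $e_h=o(nh^{2\gamma+1})$. Under (5), $e_h\le3C_1$.

*Step 3: separation.* Consider the nonrandom set

$$\mathcal A_I=\{P\in\mathcal P_I:\ \|P-P_I^*\|_{\infty,I}\le\lambda h\}.$$

For $P\in\mathcal A_I$, put $\delta_I(P)=n\int_I(g_P-g_{P_I^*})^2$ and $Q=P-P_I^*$. Let $m\in\mathbb Z^{k+1}$ be the coefficient vector of $Q$ in (3), and let $\mu_I(P)=\max_j|m_j|$. We claim that

$$\delta_I(P)\ge c\,nh\big(\|Q\|_{\infty,I}^{2\gamma}+\|\dot Q\|_{\infty,I}^2\big)\ge c_1\,\mu_I(P)^{2\gamma}. \tag{14}$$

By homogeneity and compactness, $\int_0^1|R|^r\ge c\|R\|_\infty^r$ for polynomials $R$ of degree at most $k$ and $r\in\{2\gamma,2\}$. The first inequality thus follows from Proposition 4.1.

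For the second, equivalence of norms gives $\|Q\|_{\infty,I}\ge c\tau_h|m_0|$, which handles $m_0$. For $j\ge1$ it gives

$$\|Q\|_{\infty,I}\ge ch\sigma_h|m_j|,\qquad\|\dot Q\|_{\infty,I}\ge c\sigma_h|m_j|.$$

If $h\sigma_h=\tau_h$, use the first of these bounds. Otherwise $nh\sigma_h^2=1$, and we use the second together with $m_j^2\ge|m_j|^{2\gamma}$. This proves (14).

With $c_2=1/(96Bd)$, it follows that

$$\sum_{P\in\mathcal A_I}e^{-c_2\delta_I(P)}\le\Xi:=\sum_{m\in\mathbb Z^{k+1}}e^{-c_1c_2\max_j|m_j|^{2\gamma}}<\infty. \tag{15}$$

This is a local entropy bound in the spirit of Le Cam (1973).

*Step 4: deviations.* Fix $h\in\mathcal H_2$ and $1\le i\le1/h$. For a set $S$ of $i$ cells and polynomials $P_I\in\mathcal A_I$, $I\in S$, define

$$u=\sum_{I\in S}(g_{P_I}-g_{P_I^*})\mathbb 1_I.$$

Then $n\|u\|_2^2=\sum_{I\in S}\delta_I(P_I)$, $|u|\le2Bd$ and $\operatorname{Var}(u(Z_1))\le Bd\|u\|_2^2$. By (20),

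$$\mathbb P\big(\nu_n(u)\ge\|u\|_2^2/4\big)\le e^{-2c_2n\|u\|_2^2}.$$

Set $y_i=c_2^{-1}\{i\log(e\Xi/(ih))+x_n\}$. We sum this bound over all choices of $S$ and $(P_I)$ with $n\|u\|_2^2\ge y_i$. By (15), the sum is at most

$$\binom{1/h}{i}\,\Xi^i\,e^{-c_2y_i}\le e^{-x_n}.$$

There are at most $2n$ pairs $(h,i)$. Including (9) and Step 1, the exceptional events have total probability at most $(3n+2)e^{-x_n}\le n^{-1/\gamma}$. We work outside them from now on. Thus $n\|u\|_2^2\ge y_i$ always implies $\nu_n(u)<\|u\|_2^2/4$.

Expanding the contrast and using the Cauchy–Schwarz inequality,

$$\begin{aligned}\sum_{I\in S}\{\Gamma_I(P_I)-\Gamma_I(P_I^*)\}&=\|u\|_2^2+2\sum_{I\in S}\int_Iu\,(g_{P_I^*}-g)-2\nu_n(u)\\&\ge\|u\|_2^2-2\|u\|_2\sqrt{ie_h/n}-2\nu_n(u).\end{aligned}$$

The last expression is positive if $n\|u\|_2^2>16ie_h+y_i$. Consequently, whenever $P_I\in\mathcal A_I$ and $\Gamma_I(P_I)\le\Gamma_I(P_I^*)$ for all $I\in S$,

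$$\sum_{I\in S}\delta_I(P_I)\le16ie_h+y_i. \tag{16}$$

*Step 5: passage from one scale to the next.* We show by induction on decreasing $h\in\mathcal H_2$ that

$$\|\hat F_{2h}-F\|_\infty\le\lambda h/4. \tag{17}$$

The largest $h$ is at least $(\log n)^{-1/\gamma}/2$, so (17) holds for it by (9), for $n$ large.

Assume (17) at level $h$. By (13), $P_I^*$ is a candidate in (4). Hence $\hat P_I\in\mathcal A_I$ and $\Gamma_I(\hat P_I)\le\Gamma_I(P_I^*)$, so (16) applies to the polynomials $\hat P_I$. Taking $i=1$ and using (14) and (12), we get

$$\|\hat P_I-P_I^*\|_{\infty,I}^{2\gamma}\le C\,\frac{e_h+\log n}{nh}=o(h^{2\gamma}).$$

With (13), this gives $\|\hat F_h-F\|_\infty\le\lambda h/8$ for $n$ large, uniformly in $h$. This is (17) at level $h/2$.

*Step 6: the integrated error.* Let $h\in\mathcal H_2$ satisfy (5). Arrange the numbers $\mu_I(\hat P_I)$ in decreasing order $\mu_{(1)}\ge\mu_{(2)}\ge\cdots$. Apply (16) to the cells carrying the $i$ largest values. By (14) and $e_h\le3C_1$,

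$$\mu_{(i)}^{2\gamma}\le C\Big(\log\frac e{ih}+\frac{\log n}i\Big).$$

Since $\gamma<1$ and $h\le(\log n)^{-1/\gamma}$,

$$h\sum_i\mu_{(i)}^2\le C\int_0^1\log^{1/\gamma}(e/t)\,dt+Ch(\log n)^{1/\gamma}\sum_{i\ge1}i^{-1/\gamma}\le C.$$

Finally, (3), (5) and (13) give $\|\hat f_h-f\|_{\infty,I}\le C\sigma_h(1+\mu_I(\hat P_I))$. Therefore $\|\hat f_h-f\|_2\le C\sigma_h$. This constant and the one in Step 1 depend only on $H$, $B$ and $k$, and they determine $\kappa_0$. □

**6.3. Proof of Theorem 4.1.** Let $h^*\in\mathcal H$ satisfy (5). All smaller bandwidths satisfy it too. On the event of Proposition 4.2, we have $\|\hat f_{h^*}-\hat f_{h'}\|_2\le2V(h')$ for $h'\le h^*$. Hence $\hat h\ge h^*$ and $\|\hat f_{\hat h}-f\|_2\le3V(h^*)$. It follows that

$$\mathbb E\|\hat f_{\hat h}-f\|_2^2\le9V(h^*)^2+4B^2n^{-1/\gamma}.$$

The last term is negligible, because $2\beta/(2s+1)<1/\gamma$.

Condition (5) is equivalent to the pair of inequalities

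$$L^2nh^{2\beta+1}\le1,\qquad L^{2\gamma}nh^{2\gamma(\beta+1)+1}\le1.$$

If $\beta>\gamma$, let $h^*$ be their largest dyadic solution. Then $h^*\asymp n^{-1/(2s+1)}$, and $h^*\in\mathcal H_2$ for $n$ large since $s>\gamma$. By maximality,

$$\sigma_{h^*}\le C\sigma_{2h^*}\le CL(2h^*)^\beta\le C'n^{-\beta/(2s+1)}.$$

If $\beta\le\gamma$, take the largest solution in $\mathcal H_1$. Then $h^*\asymp n^{-1/(2\beta+1)}$ and $\sigma_{h^*}\asymp n^{-\beta/(2\beta+1)}$. In both cases the result follows from the definition of $V$. □

**6.4. Proof of Theorem 4.2.**

*Upper bounds.* For $\beta>\gamma$, apply Theorem 4.1 with $k\ge\beta$.

For $\beta\le\gamma$, use (2) with $h\asymp n^{-1/(2\beta+1)}$. By (19) and Jensen's inequality, $\mathbb E\|\hat G_n-G\|_\infty^{2\gamma}\le n^{-\gamma}$. Then (10) and (11) bound the risk by $C'(n^{-2\beta/(2\beta+1)}+n^{-\gamma})$.

Now let $\beta=\gamma$ and $L\le\lambda$. Every cdf in the class is admissible on $[0,1]$. For two members of the class,

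$$\|f_1-f_2\|_2\le C\big(\|g_1-g_2\|_2+\|G_1-G_2\|_\infty\big).$$

Indeed, this follows from Proposition 4.1 if $\|F_1-F_2\|_\infty\le\lambda$. Otherwise $\|G_1-G_2\|_\infty\ge a\lambda$, while the left side is at most $B$.

Take a countable subset of the class that is dense for the distance on the right. Choose $\tilde f$ in it so as to minimize $\|\tilde g-\hat g_h\|_2+\|\tilde G-\hat G_n\|_\infty$ up to $1/n$. By the triangle inequality, (11) and (19), its risk is at most $C'(h^{2\gamma}+1/(nh))$. The choice $h\asymp n^{-1/(2\gamma+1)}$ gives the required bound.

*The lower bound $n^{-2\beta/(2s+1)}$, for all $\beta$.* Fix a nonzero $C^\infty$ function $\psi$ with compact support in $(0,1)$, and let $1/h=\lceil n^{1/(2s+1)}\rceil$. For $\omega\in\{0,1\}^{1/h}$, define a cdf on $[0,1]$ by

$$F_\omega(x)=x+c'h^{\beta+1}\sum_{j=0}^{1/h-1}\omega_j\,\psi(x/h-j).$$

For $c'$ small, the densities $f_\omega$ belong to $\Sigma(\beta,L)$.

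Changing one coordinate of $\omega$ changes $F_\omega$ on one cell only. The squared $\mathbb L^2$ distance between the two target densities is of order $h^{2\beta+1}$. By (6), the squared distance between the two observed densities is at most $C'h^{2s+1}\le C'/n$. These densities are at least $a/B$ on $[0,1]$, so the Kullback–Leibler divergence between the laws of the samples is bounded.

By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $\omega$ has a maximal expected Hamming error of order $1/h$. Hence $R_n(\beta,L)\ge c'h^{2\beta}$, as required. Note that $s=\beta$ when $\beta\le\gamma$.

*The lower bound $n^{-\gamma}$.* Here we perturb $G$ smoothly and let $f$ absorb the displacement of the pattern. For small $\varepsilon>0$, define on $[0,1]$

$$G_\varepsilon=H+\varepsilon\psi,\qquad F_\varepsilon=H^{-1}\circ G_\varepsilon,\qquad f_\varepsilon=\frac{q+\varepsilon\dot\psi}{q\circ F_\varepsilon}.$$

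The function $\Delta(x)=F_\varepsilon(x)-x$ satisfies $\varepsilon|\psi|/d\le|\Delta|\le\varepsilon|\psi|/a$, and

$$\dot\Delta=f_\varepsilon-1=\frac{q-q\circ F_\varepsilon+\varepsilon\dot\psi}{q\circ F_\varepsilon}.$$

By (H1), $\|f_\varepsilon-1\|_\infty\le C\varepsilon^\gamma$, and $[f_\varepsilon]_\gamma\le L_1$ for a constant $L_1$ depending only on $H$. For $\beta<\gamma$ these two bounds give $[f_\varepsilon]_\beta\le C\varepsilon^{\gamma-\beta}$. Thus $f_\varepsilon\in\Sigma(\beta,L)$ for small $\varepsilon$, if $\beta<\gamma$ or if $\beta=\gamma$ and $L\ge L_1$.

For small $\varepsilon$, Lemma 6.2 applies on $[0,1]$ with $P_1=F_\varepsilon$, $P_2(x)=x$ and $\zeta=0$. It yields $\|q\circ F_\varepsilon-q\|_2\ge c\varepsilon^\gamma$. Since $\gamma<1$, the term $\varepsilon\dot\psi$ is negligible, and

$$\theta:=\|f_\varepsilon-f_0\|_2\ge c\varepsilon^\gamma.$$

Let $\mathbb P_\varepsilon$ be the law of the sample under $f_\varepsilon$. The likelihood ratio $d\mathbb P_\varepsilon/d\mathbb P_0$ has second moment

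$$\Big(1+\varepsilon^2\int_0^1\dot\psi^2/q\Big)^n\le e^{C_2n\varepsilon^2}.$$

We conclude by a constrained risk argument, as in Brown and Low (1996). Let $r_0$ and $r_\varepsilon$ be the risks of an estimator $\hat f$ at $f_0$ and $f_\varepsilon$, and let $E=\{\|\hat f-f_0\|_2\ge\theta/2\}$. Markov's inequality gives $\mathbb P_0(E)\le4r_0/\theta^2$. The Cauchy–Schwarz inequality gives $\mathbb P_\varepsilon(E)^2\le e^{C_2n\varepsilon^2}\mathbb P_0(E)$. Outside $E$ we have $\|\hat f-f_\varepsilon\|_2\ge\theta/2$, so

$$r_\varepsilon\ge\frac{\theta^2}4\Big(1-\frac{2e^{C_2n\varepsilon^2/2}\sqrt{r_0}}{\theta}\Big). \tag{18}$$

With $\varepsilon=n^{-1/2}$, this gives $\max(r_0,r_\varepsilon)\ge cn^{-\gamma}$, which completes the proof. □

**6.5. Proof of Theorem 4.3.** Apply (18) with $\varepsilon^2=\alpha\log n/(C_2n)$. Then

$$e^{C_2n\varepsilon^2/2}\sqrt{r_0}=O(n^{-\gamma/2})=o(\theta).$$

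Hence $r_\varepsilon\ge\theta^2/8\ge c\,(\alpha\log n/n)^\gamma$ for all sufficiently large $n$. □

**6.6. Concentration inequalities.** Let $x,y>0$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that

$$\mathbb P(\|\hat G_n-G\|_\infty>y)\le2e^{-2ny^2}. \tag{19}$$

If $|u|\le U$ and $\operatorname{Var}(u(Z_1))\le v$, Bernstein's inequality implies

$$\mathbb P(\nu_n(u)\ge y)\le\exp\Big(-\frac{ny^2}{2v+2Uy}\Big). \tag{20}$$

For a countable class of such functions, put $T=\sup_u|\nu_n(u)|$. Talagrand's inequality, in the form of Bousquet (2002), implies

$$\mathbb P\Big(T>2\,\mathbb E[T]+\sqrt{2vx/n}+3Ux/n\Big)\le e^{-x}. \tag{21}$$
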